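# Sharp Pivotal Estimation for Linear Discriminant Analysis in High Dimensions: Exact Constants and the Price of Ill-Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a weakly sparse discriminant direction when the covariance matrix is unknown and possibly ill-conditioned. We propose PREDA (PREconditioned pivotal Discriminant Analysis), which requires no knowledge of the population. Under a weaker sample size condition than that of the PANDA method of Fang et al. (2023), PREDA runs in polynomial time and lowers PANDA's $\ell_1$ and $\ell_2$ error bounds by a power of the condition number $\kappa$. The new bounds are minimax optimal in the sparsity, the class separation and the conditioning, including the leading constant. For sample sizes linear in the sparsity, we give a polynomial-time estimator whose squared error over $\ell_q$ balls is at most $\kappa^{1-q/2}$ times the minimax value. In ultra-high dimensions, low-degree polynomial estimators cannot improve this factor until the sample size is about quadratic in the sparsity.

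## 1 Introduction

Suppose that we observe $n$ independent samples from each of $N(\mu^{(0)},\Sigma)$ and $N(\mu^{(1)},\Sigma)$ on $\mathbb R^p$, and put $\mu_d=\mu^{(1)}-\mu^{(0)}$. The Bayes classifier is linear with direction $\beta^*=\Sigma^{-1}\mu_d$. Its error is $\Phi(-\Delta/2)$, where $\Delta^2=\mu_d^\top\Sigma^{-1}\mu_d$. When $p\gg n$, estimating these quantities requires structure.

One line of work takes $\Sigma$ and $\mu_d$ to be sparse (Shao et al., 2011). We follow a second line, which assumes only that $\beta^*$ is sparse. It includes the linear programming rule of Cai and Liu (2011) and the regression methods of Mai et al. (2012) and Bing et al. (2024). Fan et al. (2019) obtain optimal rates over a wide range of $\Delta$, with a penalty that depends on a bound for $\Delta$. The AdaLDA rule of Cai and Zhang (2019) and the PANDA method of Fang et al. (2023) avoid such tuning.

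The optimality results in these papers treat the eigenvalues of $\Sigma$ as constants. Fang et al. (2023) also track them in the upper bounds. Let $\lambda_{\min}(\Sigma)\ge M^{-1}$, $\sigma_{\max}^2=\max_j\Sigma_{jj}$ and $\kappa=\sigma_{\max}^2M$. For $s$-sparse $\beta^*$, they show that PANDA and AdaLDA have $\ell_2$ error of order at most
$$\sqrt\kappa\cdot\sqrt{M(4+\Delta^2)\,s\log p/n}.$$

In this paper we show when the factor $\sqrt\kappa$ can be removed, and we identify the constants. For exact sparsity the results are as follows.

* If $n\gg\kappa s^2\log p$, a pivotal polynomial-time estimator has error at most $(1+o(1))\sqrt{M(4+\Delta^2)s\log p/n}$. Allowing time $p^{O(k)}$ replaces $s^2$ by $s^2/k$ in the sample size, for $k\le s$.
* No estimator does better, apart from replacing $\log p$ by $\log(p/s)$. Our method also attains this refinement when the order of $s$ is known.
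* If only $n\gg\kappa s\log p$, a pivotal polynomial-time estimator attains $\sqrt\kappa$ times the first bound. When $n\ll s^2$ and $\log n=o(\log p)$, low-degree polynomials cannot improve even its constant.

The main obstacle is that a data-driven preconditioner depends on the noise it multiplies. We overcome it with an exact conditional symmetry of the two-sample model, so that no efficiency is lost to sample splitting.

**Paper Organization.** Section 2 gives the setup and recalls PANDA. Section 3 defines PREDA. Section 4 states the results, and Section 5 proves them. Section 6 discusses related work. The lemmas are proved in the appendix.

**Notations.** For $A\succeq0$, let $\|h\|_A^2=h^\top Ah$. For a matrix $A$, let $\|A\|_{[k]}$ be the largest operator norm of a submatrix with at most $k$ rows and $k$ columns. For a vector $h$, let $\|h\|_{(k)}$ be the $\ell_2$ norm of its $k$ largest entries in absolute value. The map $\mathrm{soft}_t(z)=\mathrm{sign}(z)(|z|-t)_+$ acts coordinatewise. We use the convention $0^0=0$.

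## 2 Background

### 2.1 Problem Setup

We assume $\Delta>0$. Let $\hat\mu_d$ be the difference of the sample means, and let $\hat\Sigma$ be the pooled covariance matrix with divisor $\nu=2n-2$. Define
$$\lambda=\sqrt{\log p/n},\quad \omega=\sqrt{4+\Delta^2},\quad \rho=\frac n{2\nu},\quad \hat\Gamma=\hat\Sigma+\rho\,\hat\mu_d\hat\mu_d^\top .$$
Thus $\nu\hat\Gamma$ is the scatter matrix of the $2n$ observations with their labels ignored. Put $\sigma_k^2=\|\Sigma\|_{[k]}$ and $\hat\sigma_k^2=\|\hat\Sigma\|_{[k]}$. Then $\sigma_1=\sigma_{\max}$ and $\sigma_k^2\le\lambda_{\max}(\Sigma)$. For $q\in[0,1)$, let $\mathbb B_q(R)=\{\beta:\sum_j|\beta_j|^q\le R\}$.

### 2.2 The PANDA Method

Following Gautier et al. (2011), PANDA minimizes $\|\beta\|_1+c\tau^2$ subject to $\|\hat\Sigma\beta-\hat\mu_d\|_\infty\le20\lambda\hat\sigma_1(\tau+1)$ and $\|\beta\|_{\hat\Sigma}\le\tau$, for a data-driven $c$. The main theorem of Fang et al. (2023) assumes that $\beta^*\in\mathbb B_q(R)$, that $\|\mu_d\|_\infty\ge a$, that the spectrum of $\Sigma$ lies in $[M^{-1},M]$, and that
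$$n\gtrsim a^{-2}\Delta^2\sigma_{\max}^2M^{2+\frac1{1-q}}R^{\frac2{1-q}}\log p. \tag{1}$$
It concludes that, with high probability and for $r=1,2$,
$$\|\hat\beta_{\rm PANDA}-\beta^*\|_r\lesssim(1+\Delta)R^{1/r}(\sigma_{\max}M\lambda)^{1-q/r},\qquad \frac{|\hat\tau^2-\Delta^2|}{\Delta^2}\lesssim(1+\Delta^{-1})\sigma_{\max}^{1-q/2}M^{3/2-q}R\lambda^{1-q}. \tag{2}$$
Their second theorem lowers the power of $R$ in (1) to $2/(2-q)$, on the event that the conic constraint is active.

## 3 The PREDA Method

A constraint on $\hat\Sigma\beta-\hat\mu_d$ controls the error only after multiplication by $\Sigma^{-1}$, which can amplify the shrinkage bias by $M$. PREDA instead applies an approximate inverse first and shrinks afterwards.

The method takes a slack $\epsilon\in(0,1]$, an integer $k\in[p]$ and a number $L\le\log p$. The defaults are $k=1$ and $L=\log p$, which involve no population quantity.

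**Step 1 (noise level).** Compute
$$\hat\omega=\min_{\beta,\tau}\Big\{\tau:\ \|\hat\Sigma\beta-\hat\mu_d\|_\infty\le(1+\epsilon)\hat\sigma_1\lambda\tau,\quad \sqrt{4+\|\beta\|_{\hat\Sigma}^2}\le\tau\Big\}, \tag{3}$$
and put $\hat\gamma=(1+\epsilon)\hat\sigma_1\lambda\hat\omega$. This is a recalibrated PANDA program in the limit $c\to\infty$.

**Step 2 (preconditioner).** Let $\tilde\sigma$ be the least integer power of 2 with $\tilde\sigma\ge\hat\sigma_k$. Over $m\in\mathbb R$ and $W=(w_1,\dots,w_p)\in\mathbb R^{p\times p}$, solve
$$\min m\quad\text{subject to}\quad\max_j\|w_j\|_{\hat\Gamma}\le m,\qquad\|W^\top\hat\Gamma-I\|_{[k]}\le6\tilde\sigma\sqrt k\,\lambda m. \tag{4}$$
Let $\hat m$ be the optimal value, which is positive. Let $\hat W$ be the minimizer of least Frobenius norm, and put $E=\hat W^\top\hat\Gamma-I$.

**Step 3 (shrinkage).** With $z=(\hat\omega^2/4)\hat W^\top\hat\mu_d$ and $\hat t=(1+\epsilon)\hat m\hat\omega\sqrt{L/n}$, compute
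$$\beta'\in\arg\min\big\{\|\beta\|_1:\|z-(I+E)\beta\|_\infty\le2\hat m\hat\omega\lambda\big\},\qquad\tilde\beta=\mathrm{soft}_{\hat t}(z-E\beta'). \tag{5}$$
If the program is infeasible, take $\beta'=0$.

**Step 4 (scale).** Output
$$\check\Delta^2=\sup_{\beta\in\mathbb R^p,\ y\in[0,2]}\big\{2\hat\mu_d^\top\beta-\|\beta\|_{\hat\Sigma}^2-2\hat\gamma\|\beta-y\tilde\beta\|_1\big\},\qquad\check\beta=\frac{4+\check\Delta^2}{\hat\omega^2}\,\tilde\beta. \tag{6}$$

For $k=1$, all the programs are linear or second order cone programs of polynomial size. For general $k$, (4) is a semidefinite program of size $p^{O(k)}$.

We also study a simpler estimator that uses Step 1 only:
$$\hat\beta\in\arg\min_\beta\big\{\tfrac12\|\beta\|_{\hat\Sigma}^2-\hat\mu_d^\top\beta+\hat\gamma\|\beta\|_1\big\}. \tag{7}$$
Feasibility in (3) makes this piecewise quadratic objective bounded below, so a minimizer exists.

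## 4 Statistical Properties

**Assumption A.** $\lambda_{\min}(\Sigma)\ge M^{-1}$, and $\beta^*\in\mathbb B_q(R)$ for some $q\in[0,1)$.

We need neither a lower bound on $\|\mu_d\|_\infty$ nor an upper bound on $\lambda_{\max}(\Sigma)$. Define two noise levels and the corresponding effective sparsities,
$$t=\sqrt{M(4+\Delta^2)L/n},\quad s=Rt^{-q},\qquad \eta=\sigma_{\max}M\omega\lambda,\quad s_\eta=R\eta^{-q}.$$
For $L=\log p$ we have $\eta=\sqrt\kappa\,t$. For $q=0$ we have $s=s_\eta=R$. In Theorems 1 and 2, the constants $C,c>0$ depend only on $(\epsilon,q)$, and $x$ is any number in $[1,c\log p]$.

**Theorem 1 (Parameter Estimation).** *Let Assumption A hold, let $\max\{\epsilon\log p,\log(p/s)\}\le L\le\log p$, and let*
$$n\ge C\sigma_k^2M\,(k+s^2/k)\log p. \tag{8}$$
*Then, with probability at least $1-Ce^{-x}$,*
$$\|\check\beta-\beta^*\|_1\le(1+2\epsilon)\,R\,\Big(\frac{M(4+\Delta^2)L}{n}\Big)^{\frac{1-q}2},$$
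$$\|\check\beta-\beta^*\|_2\le(1+2\epsilon)\sqrt R\,\Big(\frac{M(4+\Delta^2)L}{n}\Big)^{\frac12-\frac q4},$$
$$|\check\Delta^2-\Delta^2|\le C\Big(\Delta\omega\sqrt{\frac xn}+\omega^2\sqrt\kappa\,\frac{s\log p}n\Big).$$

Let us compare the default version with Section 2.2. The condition on $L$ becomes $s\ge1$; if $s<1$, the zero vector already meets the first two bounds. Condition (8) becomes $n\gtrsim\kappa s^2\log p$, that is,
$$n\gtrsim M(\sigma_{\max}R\,\omega^{-q})^{\frac2{1-q}}\log p.$$
In the setting of (1) we have $a\le\|\mu_d\|_\infty\le\sigma_{\max}\Delta$ and $\sigma_{\max}^2\le M$. So our requirement is weaker than (1) by at least a factor of order $M$.

The $\ell_r$ bound improves on (2) by a factor of order $\kappa^{(1-q/r)/2}\omega^{q/r}$. For example, when $q=0$ and $\sigma_{\max}^2\asymp M$, the dependence on $M$ drops from $M^{3/2}$ to $M^{1/2}$.

For $q=0$ and $\Delta\ge1$, the relative error for $\Delta^2$ drops from $M\sqrt\kappa\,s\lambda$ to $n^{-1/2}+\sqrt\kappa\,s\lambda^2$. For bounded $\kappa$ this is the rate of Fan et al. (2019), obtained here without knowing $\Delta$. We do not claim that this last bound is always optimal.

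The next theorem gives a polynomial-time guarantee at a sample size linear in the sparsity. It needs no active-constraint hypothesis.

**Theorem 2 (Linear Sample Size).** *Let Assumption A hold, and let $n\ge C\kappa\max(s_\eta,1)\log p$. With probability at least $1-Ce^{-x}$, the estimator (7) satisfies*
$$\|\hat\beta-\beta^*\|_2\le(1+2\epsilon)\sqrt R\,\eta^{1-q/2},\qquad\|\hat\beta-\beta^*\|_1\le CR\,\eta^{1-q}.$$

We now turn to lower bounds over the class
$$\Theta=\big\{\beta^*\in\mathbb B_q(R),\ \ D/2\le\Delta\le D,\ \ M^{-1}\le\lambda_{\min}(\Sigma)\le\lambda_{\max}(\Sigma)\le\sigma^2\big\}.$$
For this class, $\omega,\kappa,t,s,\eta,s_\eta$ are computed with $(D,\sigma)$ in place of $(\Delta,\sigma_{\max})$. All parameters except $q$ may vary as $n\to\infty$.

**Assumption B.** $D\ge1$, $\kappa\ge2$, $s\to\infty$, $\kappa s\log p=o(n)$, and $(D/\sigma)^q=o(R)$.

The last condition lets one coordinate carry the separation at negligible cost in sparsity. For $q=0$ it just says $s\to\infty$.

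**Theorem 3 (Minimax Lower Bound).** *Let Assumption B hold, with $L\to\infty$ and $L\le(1+o(1))\log(p/s)$. For $r\in\{1,2\}$ and every $\epsilon'>0$,*
$$\inf_{\bar\beta}\sup_\Theta\mathbb P\big(\|\bar\beta-\beta^*\|_r\ge(1-\epsilon')R^{1/r}t^{1-q/r}\big)\to1,$$
*where the infimum is over all estimators.*

Hence the default PREDA is rate optimal in every parameter when $s\le p^{1-\epsilon}$, and its constant is exact as $\epsilon\downarrow0$ when $s=p^{o(1)}$. For any $s\le p^{1-\epsilon}$, the choice $L=\log(p/s)$ gives the exact constant. With $k=\lceil s\rceil$, condition (8) follows from Assumption B.

It remains to ask whether the loss in Theorem 2 can be avoided efficiently. Call $\bar\beta$ a *degree-$d$ estimator* if each of its coordinates is a polynomial of degree at most $d$ in the observations.

**Theorem 4 (Low-Degree Lower Bound).** *Let Assumption B hold with $L=\log p$, and let $p\ge n^3$. Put $\chi=1$ if $\log n=o(\log p)$, and $\chi=1/3$ otherwise. If $1\le d\le s_\eta^2/(10n)$, then every degree-$d$ estimator satisfies*
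$$\sup_\Theta\mathbb E\|\bar\beta-\beta^*\|_2^2\ge(\chi^2-o(1))\,R\,\eta^{2-q}.$$
*If also $\sup_\Theta\mathbb E\|\bar\beta-\beta^*\|_2^4=O(R^2\eta^{4-2q})$, then for every $\epsilon'>0$,*
$$\sup_\Theta\mathbb P\big(\|\bar\beta-\beta^*\|_2^2\ge(\chi^2-\epsilon')R\eta^{2-q}\big)\to1.$$

**Remark.** Suppose that $\log n=o(\log p)$ and $\kappa s\log p\ll n\ll s_\eta^2$. The minimax squared error is then $(1+o(1))Rt^{2-q}$, while Theorems 2 and 4 meet at exactly $\kappa^{1-q/2}$ times this value. An example is $q=0$, $s=n^{3/4}$, $\kappa=n^{1/8}$ and $\log p=\log^2n$, where degrees up to $\sqrt n/10$ are excluded.

Degree $d$ is a standard proxy for running time $e^{d}$, up to logarithmic factors in the exponent. By Theorem 1, time $p^{O(k)}$ with $k\asymp\kappa s^2\log p/n$ removes the loss. The two exponents agree up to powers of $\kappa$ and $\log p$. Theorem 4 is evidence of computational hardness, not a lower bound for all efficient algorithms.

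## 5 Proofs of the Main Results

In Sections 5.1 and 5.2 and the appendix, $O(\cdot)$ hides constants depending only on $(\epsilon,q)$. There, $o(1)$ denotes a quantity that can be made arbitrarily small by increasing $C$ and decreasing $c$. In particular, $x/\log p=o(1)$.

Assumption A gives, for all $y>0$ and $r\in\{1,2\}$,
$$\#\{j:|\beta_j^*|>y\}\le Ry^{-q},\qquad\sum_j\min(|\beta_j^*|,y)^r\le Ry^{r-q}, \tag{9}$$
$$\|\beta^*\|_2\le\sqrt M\Delta,\qquad\|\beta^*\|_1\le\sqrt{Ry^{-q}}\,\|\beta^*\|_2+Ry^{1-q}. \tag{10}$$
We write
$$\xi=\hat\mu_d-\hat\Sigma\beta^*,\quad\Delta_*=\|\beta^*\|_{\hat\Sigma},\quad\omega_*=\sqrt{4+\Delta_*^2},\quad\Omega=\Sigma^{-1},\quad\varsigma=(\epsilon/8)^{1/(1-q)}.$$

### 5.1 Proof of Theorem 1

We use three lemmas. The first collects concentration bounds.

**Lemma 5.** *Let $n\ge Ck\log p$. Fix $S\subseteq[p]$ and $\bar s>0$ with $\kappa\bar s\lambda^2=o(1)$. With probability $1-O(e^{-x})$, the following hold.*

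* *(a) $|\Delta_*^2-\Delta^2|=O(\Delta^2\sqrt{x/n})$ and $|\xi^\top\beta^*|=O(\Delta\omega\sqrt{x/n})$.*
* *(b) $\|\xi\|_\infty\le(1+\epsilon/4)\sigma_{\max}\omega\lambda$ and $\|\xi_S\|_2=O(\sigma_{\max}\omega\sqrt{|S|x/n})$.*
* *(c) Both $\hat\sigma_1/\sigma_1$ and $\hat\sigma_k/\sigma_k$ equal $1+o(1)$. Also $\max_j\|\Omega e_j\|_{\hat\Sigma}^2\le(1+o(1))M$ and $\|\Omega\hat\Sigma-I\|_{[k]}\le6\sigma_k\sqrt{Mk}\,\lambda$.*
* *(d) $\|h\|_{\hat\Sigma}^2\ge(1-o(1))\|h\|_2^2/M$ whenever $\|h\|_1^2\le\bar s\|h\|_2^2$.*

**Lemma 6.** *If $\kappa s_\eta\lambda^2=o(1)$ and (a)–(c) hold, then $\hat\omega=(1+o(1))\omega$, $\hat\gamma=(1+\epsilon+o(1))\eta/M$, and $\|\xi\|_\infty\le(1-\epsilon/4)\hat\gamma$.*

The third lemma explains why (4) is built from $\hat\Gamma$ and not from $\hat\Sigma$.

**Lemma 7.** *Let $w\in\mathbb R^p$ be any measurable function of $\hat\Gamma$. There is a random variable $G\ge0$ with $\mathbb P(G>y)\le2e^{-y^2/2}$ for all $y>0$, such that*
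$$|w^\top\xi|\le\|w\|_{\hat\Gamma}\Big(\frac{\omega_*G}{\sqrt\nu}+\frac{|\xi^\top\beta^*|}{\Delta_*}\Big).$$

Since $k+s^2/k\ge2s\ge2s_\eta$, condition (8) implies that $\kappa s\lambda^2$ and $\kappa s_\eta\lambda^2$ are $o(1)$. We work on the event (a)–(c), so Lemma 6 applies. Recall that $s\ge1$.

**The preconditioner.** Since $\hat\Gamma\succeq\hat\Sigma$, the matrix $W=\hat\Gamma^+\hat\Sigma\Omega$ satisfies $\hat\Gamma W=\hat\Sigma\Omega$ and $\|w_j\|_{\hat\Gamma}\le\|\Omega e_j\|_{\hat\Sigma}$. By (c), it is feasible in (4) with $m=(1+o(1))\sqrt M$. Hence
$$\hat m\le(1+o(1))\sqrt M,\qquad\hat t=(1+\epsilon+o(1))\,t\,\hat m/\sqrt M\le(1+\epsilon+o(1))\,t.$$
Let $J=\lceil R\hat t^{-q}\rceil$. We have $R\hat t^{-q}\ge s/3\ge1/3$, so $J\asymp R\hat t^{-q}\asymp s(\sqrt M/\hat m)^q$. As $q<1$, this gives
$$s=O(J),\qquad\hat mJ=O(\sqrt Ms),\qquad J^{1/r}\hat t=O(s^{1/r}t). \tag{11}$$
Splitting a $J\times J$ matrix into $k\times k$ blocks and using (4), (11) and (8), we obtain
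$$\|E\|_{[J]}\le\lceil J/k\rceil\,\|E\|_{[k]}=O\big(\sigma_k\sqrt M\lambda(\sqrt k+s/\sqrt k)\big)=o(1).$$
Now split any vector $h$ into blocks of size $J$, in decreasing order of magnitude. The $\ell_2$ norms of the blocks sum to at most $N(h):=\|h\|_{(J)}+\|h\|_1/\sqrt J$. Therefore
$$\|Eh\|_{(J)}\le o(1)\,N(h)\quad\text{for all }h. \tag{12}$$

**The noise.** Put $\theta=1+\rho\hat\mu_d^\top\beta^*$, so that $\theta\hat\mu_d=\hat\Gamma\beta^*+\xi$. Since $\hat\mu_d^\top\beta^*=\Delta_*^2+\xi^\top\beta^*$ and $4\rho=n/(n-1)$, part (a) gives
$$4\theta=\omega^2\big(1+O(\sqrt{x/n})\big). \tag{13}$$
Thus $\alpha:=\hat\omega^2/(4\theta)=1+o(1)$, and
$$z=(I+E)\beta^\circ+g,\qquad\text{where }\beta^\circ=\alpha\beta^*,\quad g=\alpha\hat W^\top\xi.$$

On our event, $\tilde\sigma$ takes one of at most two deterministic values. For each value, the solution of (4) is a function of $\hat\Gamma$. Apply Lemma 7 to the columns of both solutions. This gives variables $G_j$ with $\mathbb P(G_j>y)\le4e^{-y^2/2}$ such that, on our event,
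$$|g_j|\le\hat m\hat\omega\big\{(1+o(1))G_j/\sqrt{2n}+o(\lambda)\big\}.$$

Let $S=\{j:|\beta_j^*|>\varsigma t\}$, a deterministic set of size $O(s)$. Each of the following holds with probability $1-O(e^{-x})$.

* $\max_jG_j\le\sqrt{6\log p}$, by a union bound.
* $\sum_{j\in S}G_j^2=O(|S|x)$. Indeed, for nonempty $S$, Jensen's inequality gives $\mathbb E\exp\{\sum_{j\in S}G_j^2/(4|S|)\}\le5$.
* At most $se^{-\epsilon L/8}$ indices have $G_j>(1+\epsilon/8)\sqrt{2L}$. Indeed, since $pe^{-L}\le s$, their expected number is at most $4se^{-\epsilon L/4}$.

Put $u=\hat t/(1+\epsilon)$ and $B_1=\{j:|g_j|>(1+\epsilon/4)u\}$. Because $L\ge\epsilon\log p$, the three statements imply
$$\|g\|_\infty\le2\hat m\hat\omega\lambda=O(\hat t),\qquad\|g_S\|_2=o(\sqrt s\,t),\qquad|B_1|=o(J). \tag{14}$$

**The linear program.** By (14), $\beta^\circ$ is feasible in (5). So $h=\beta'-\beta^\circ$ satisfies $\|(I+E)h\|_\infty=O(\hat t)$, and $\|\beta'\|_1\le\|\beta^\circ\|_1$. With $T=\{j:|\beta_j^*|>\hat t\}$, the latter inequality and (9) give
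$$\|h\|_1\le2\|h_T\|_1+2\|\beta^\circ_{T^c}\|_1\le2\sqrt J\,\|h\|_{(J)}+O(J\hat t).$$
By (12),
$$N(h)\le3\|h\|_{(J)}+O(\sqrt J\,\hat t)\le o(1)N(h)+O(\sqrt J\,\hat t).$$
Hence $N(h)=O(\sqrt J\,\hat t)$, and $v=-Eh$ satisfies $\|v\|_{(J)}=o(\sqrt J\,\hat t)$.

**Thresholding.** We have $\tilde\beta=\mathrm{soft}_{\hat t}(\beta^\circ+g+v)$. Let $B_2=\{j:|v_j|>\epsilon u/4\}$ and $B=B_1\cup B_2$. Since $\min(|B_2|,J)(\epsilon u/4)^2\le\|v\|_{(J)}^2$, we get $|B|=o(J)$. Outside $B$ we have $|g_j+v_j|\le\hat t$.

By (14), $\|(g+v)_B\|_2=o(\sqrt J\,\hat t)$. By (14), (11) and $|S|=O(J)$, we also have $\|(g+v)_S\|_2=o(\sqrt s\,t)$. The Cauchy–Schwarz inequality and (11) then give
$$\|(g+v)_{S\cup B}\|_r=o(s^{1/r}t),\qquad r=1,2.$$

For real numbers $b$ and $e$, we have $|\mathrm{soft}_{\hat t}(b+e)-b|\le\min(|b|,\hat t)+|e|$. If $|e|\le\hat t$, the left side is also at most $|b|$. Use the first inequality on $S\cup B$ and the second elsewhere. By (9),
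$$\begin{aligned}\|\tilde\beta-\beta^\circ\|_r&\le(\alpha^qR\,\hat t^{\,r-q})^{1/r}+\alpha\varsigma^{1-q/r}s^{1/r}t+o(s^{1/r}t)\\&\le\big(1+\tfrac98\epsilon+o(1)\big)s^{1/r}t.\end{aligned} \tag{15}$$

**Upper bound for $|\check\Delta^2-\Delta^2|$.** The function $Q(\beta)=2\hat\mu_d^\top\beta-\|\beta\|_{\hat\Sigma}^2$ is concave, so $Q(\beta)\le Q(\beta^*)+2\xi^\top(\beta-\beta^*)$. Write
$$\beta-\beta^*=(\beta-y\tilde\beta)+y(\tilde\beta-\beta^\circ)+(y\alpha-1)\beta^*.$$
Since $\|\xi\|_\infty\le\hat\gamma$, the objective in (6) is at most
$$Q(\beta^*)+4\hat\gamma\|\tilde\beta-\beta^\circ\|_1+O(|\xi^\top\beta^*|).$$
At $(\beta,y)=(\beta^*,1/\alpha)$ it equals $Q(\beta^*)-2\hat\gamma\|\tilde\beta-\beta^\circ\|_1/\alpha$. Moreover, $Q(\beta^*)=\Delta_*^2+2\xi^\top\beta^*$ and $\hat\gamma st=O(\omega^2\sqrt\kappa\,s\lambda^2)$. The third claim now follows from (a) and (15).

**Upper bounds for $\|\check\beta-\beta^*\|_r$.** We have $\check\beta=f\tilde\beta/\alpha$ with $f=(4+\check\Delta^2)/(4\theta)$. By (13) and the third claim,
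$$|f-1|=O\big(\sqrt{x/n}+\sqrt\kappa\,s\lambda^2\big)=o(\sqrt s\,\lambda).$$
By (10) with $y=t$, we have $\|\beta^*\|_2=O(t/\lambda)$ and $\|\beta^*\|_1=O(\sqrt s\,t/\lambda)$. So $|f-1|\,\|\beta^*\|_r=o(s^{1/r}t)$. Together with (15), this gives $\|\check\beta-\beta^*\|_r\le(1+2\epsilon)s^{1/r}t$. Since $s^{1/r}t=R^{1/r}t^{1-q/r}$, the proof is complete. ∎

### 5.2 Proof of Theorem 2

Apply Lemmas 5 and 6 with $k=1$, with $S=\{j:|\beta_j^*|>\varsigma\eta\}$, and with $\bar s=As_\eta$ for a constant $A=A(\epsilon,q)$ chosen below. Let $\delta=\hat\beta-\beta^*$. The optimality conditions for (7) give
$$\|\delta\|_{\hat\Sigma}^2\le\xi^\top\delta+\hat\gamma(\|\beta^*\|_1-\|\hat\beta\|_1).$$
Bound $|\beta_j^*|-|\hat\beta_j|$ by $\min(|\beta_j^*|,|\delta_j|)$ on $S$, and by $2|\beta_j^*|-|\delta_j|$ off $S$. With Lemma 6 and (9), this yields
$$\|\delta\|_{\hat\Sigma}^2+\frac\epsilon4\hat\gamma\|\delta_{S^c}\|_1\le\|\xi_S\|_2\|\delta\|_2+\hat\gamma\sum_j\min(|\beta_j^*|,|\delta_j|)+\frac\epsilon4\hat\gamma s_\eta\eta. \tag{16}$$

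Write $\|\delta\|_2=y\sqrt{s_\eta}\,\eta$ and $\bar y=\max(y,1)$. By Hölder's inequality,
$$\sum_j\min(|\beta_j^*|,|\delta_j|)\le\sum_j|\beta_j^*|^{\frac q{2-q}}|\delta_j|^{\frac{2-2q}{2-q}}\le R^{\frac1{2-q}}\|\delta\|_2^{\frac{2-2q}{2-q}}\le s_\eta\eta\,\bar y.$$
Part (b) gives $\|\xi_S\|_2=o(\hat\gamma\sqrt{s_\eta})$. So the right side of (16) is at most $(1+\epsilon/4+o(1))\hat\gamma s_\eta\eta\,\bar y$. Since $|S|=O(s_\eta)$, it follows that $\|\delta\|_1\le\sqrt A\,s_\eta\eta\,\bar y$ for some $A=A(\epsilon,q)$.

If $y\le1$, both claims hold. Otherwise (d) applies to $\delta$, and (16) becomes
$$(1-o(1))\,y^2\,\frac{s_\eta\eta^2}M\le\big(1+\tfrac\epsilon4+o(1)\big)(1+\epsilon)\,y\,\frac{s_\eta\eta^2}M.$$
Thus $y\le1+2\epsilon$, which proves both claims. ∎

### 5.3 Proof of Theorem 3

In this subsection and the next, $o(1)$ refers to $n\to\infty$. We fix $\epsilon\in(0,1/20)$ and let it tend to zero at the end.

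**A submodel.** Put $\sigma_0^2=(1-\epsilon)\sigma^2$, $M_0=(1-\epsilon)M$, $D_0=(1-\epsilon)D$ and $c_0=D_0/(4+D_0^2)$. Take $b\in\mathbb R^{p-1}$ and a symmetric matrix $\Lambda$ with spectrum in $[M_0^{-1},\sigma_0^2]$. Code the class as $y=\pm1/2$, and generate an observation by
$$U\sim N(D_0y,1),\qquad F=y-c_0U,\qquad X=\big(\sigma_0U,\ F\Lambda b+N(0,\Lambda)\big).$$
The log-likelihood ratio of the two classes is $D_0U+b^\top(X_{-1}+c_0U\Lambda b)$. Hence
$$\beta^*=\Big(\frac{D_0+c_0\|b\|_\Lambda^2}{\sigma_0},\ b\Big),\qquad\Delta^2=D_0^2+\|b\|_\Lambda^2.$$
Also $\Sigma=T\,\mathrm{diag}(\sigma_0^2,\Lambda)\,T^\top$, where $\|T-I\|_{\rm op}=c_0\|\Lambda b\|_2/\sigma_0\le\|b\|_\Lambda/D_0$. By Assumption B, this distribution lies in $\Theta$ for large $n$ provided that
$$\|b\|_\Lambda^2=o(D^2),\qquad\sum_j|b_j|^q\le(1-\epsilon/2)R. \tag{17}$$

The first feature has a law free of $(b,\Lambda)$. With the labels, it determines the vector $\mathbf F\in\mathbb R^{2n}$ of the values of $F$. Given the first feature, an orthogonal transformation turns the remaining data into
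$$V\sim N(\|\mathbf F\|_2\Lambda b,\ \Lambda)$$
and an independent matrix $Z$ with $2n-1$ independent $N(0,\Lambda)$ rows. Since $\mathbb EF^2=1/(4+D_0^2)$, the event
$$\mathcal F=\big\{\|\mathbf F\|_2\le(1-\epsilon)^{-2}\sqrt{2n}/\omega\big\}$$
has probability tending to one.

**The prior.** Take $\Lambda=I/M_0$ and $b=b_0\mathbf 1_S$ with $b_0=(1-\epsilon)^3t$. Each index enters $S$ independently with probability $\pi=(1-\epsilon)s/(p-1)$. With probability tending to one, $(1-2\epsilon)s\le|S|\le(1-\epsilon/2)s$, and then (17) holds. Given $\mathbf F$ and $S$, the variables $\sqrt{M_0}V_j$ are independent $N(A\mathbf 1\{j\in S\},1)$, where $A\le\sqrt{2(1-\epsilon)L}$ on $\mathcal F$.

Let $\hat S$ be any data-dependent set of size at most $Ks$, where $K=1+16/\epsilon^2$. Put $w=L^{1/4}$. On $\{\sqrt{M_0}V_j\le A+w\}$, the likelihood ratio for $j\in S$ against $j\notin S$ is at most $e^{A^2/2+Aw}$. So on $\mathcal F$,
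$$\mathbb E\big(|\hat S\cap S|\,\big|\,\mathbf F\big)\le s\,\Phi(-w)+\frac\pi{1-\pi}e^{A^2/2+Aw}Ks=o(s). \tag{18}$$

Given an estimator $\bar\beta$, let $\hat S$ consist of the coordinates where $|\bar\beta_{-1}|\ge\epsilon b_0/4$. Replace $\hat S$ by $\emptyset$ if its size exceeds $Ks$. Suppose that $|S|\le s$ and
$$\|\bar\beta_{-1}-b\|_r^r\le(1-\epsilon)|S|b_0^r.$$
Then no replacement occurs. Moreover $|\hat S\cap S|\ge\epsilon|S|/2$, because $(1-\epsilon/2)(1-\epsilon/4)^2>1-\epsilon$. By (18) and Markov's inequality, this has probability tending to zero.

Therefore $\|\bar\beta-\beta^*\|_r^r\ge(1-\epsilon)(1-2\epsilon)sb_0^r$ with probability tending to one under the prior, uniformly over estimators. Letting $\epsilon\downarrow0$ completes the proof. ∎

### 5.4 Proof of Theorem 4

We use the same submodel. Let $\mathbb Q$ be the law with $b=0$ and $\Lambda=\sigma_0^2I$. To define $\mathbb P$, draw $S$ uniformly among the sets of size $h=\lfloor(1-\epsilon)s_\eta\rfloor$, and put
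$$u=\frac{\mathbf 1_S}{\sqrt h},\quad\vartheta=1-\frac1{\sigma_0^2M_0},\quad\Lambda=\sigma_0^2(I-\vartheta uu^\top),\quad b=\chi(1-\epsilon)^4\eta\,\mathbf 1_S.$$
Then $\Lambda b=b/M_0$ and $\|b\|_\Lambda^2=O(\omega^2\kappa s_\eta\lambda^2)$, so (17) holds.

Divide $V$ and $Z$ by $\sigma_0$. Given $\mathbf F$ and $S$, we then have $V\sim N(A\mathbf 1_S,I-\vartheta uu^\top)$, where $A\le A_0:=\chi\sqrt{2(1-\epsilon)\log p}$ on $\mathcal F$. With $w=2\sqrt{\log n}$, the event
$$\mathcal G_S=\mathcal F\cap\{V_j\le A+w\text{ for all }j\in S\}$$
has $\mathbb P$-probability tending to one.

We claim that, for $l\in\{1,2\}$ and every tensor-valued polynomial $f$ of degree at most $2d$,
$$\big|\mathbb E_{\mathbb P}\,\mathbf 1_{\mathcal G_S}\langle f,u^{\otimes l}\rangle\big|\le o(1)\,\big(\mathbb E_{\mathbb Q}\|f\|_2^2\big)^{1/2}. \tag{19}$$

**Proof of (19).** Given $S$, the likelihood ratio with respect to $\mathbb Q$ factors as $L_S^VL_S^Z$. For fixed $(\mathbf F,V)$, the function $f$ has degree at most $2d$ in $Z$. So we may replace $L_S^Z$ by its projection $\bar L_S^Z$ onto polynomials of that degree. Let $S'$ be an independent copy of $S$, and let $H=|S\cap S'|$. By the Cauchy–Schwarz inequality, it suffices to show that
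$$\mathbb E_{S,S'}\Big[(H/h)^l\ \mathbb E_{\mathbb Q}\big(\mathbf 1_{\mathcal G_S\cap\mathcal G_{S'}}L_S^VL_{S'}^V\big)\ \mathbb E_{\mathbb Q}\big(\bar L_S^Z\bar L_{S'}^Z\big)\Big]\to0. \tag{20}$$

The density of $N(0,I-\vartheta uu^\top)$ is at most $\sqrt\kappa$ times that of $N(0,I)$. Hence $L_S^V\le\sqrt\kappa\prod_{j\in S}e^{AV_j-A^2/2}$. The middle factor in (20) is therefore at most $\kappa\psi^H$, where
$$\psi=\min\{e^{A_0^2},\ e^{A_0^2/2+A_0w}\}.$$

For one row $z$ of $Z$, the likelihood ratio has the Hermite expansion $\sum_i(-\vartheta/2)^i\mathrm{He}_{2i}(u^\top z)/i!$. It follows that the components of $L_S^Z$ and $L_{S'}^Z$ of degree $2i$ have inner product equal to the $i$th Taylor term of $(1-y)^{-(2n-1)/2}$ at $y=(\vartheta H/h)^2$, as in Bandeira et al. (2020). Using $d\le n$, $H^{2i}\le(2i)!\,e^H$ and $4nd\le h^2/2$, we find
$$0\le\mathbb E_{\mathbb Q}\big(\bar L_S^Z\bar L_{S'}^Z\big)\le\sum_{i=0}^d\frac{(2n)^i}{i!}\Big(\frac Hh\Big)^{2i}\le e^H\sum_{i=0}^d\Big(\frac{4nd}{h^2}\Big)^i\le2e^H.$$

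The terms with $H=0$ vanish in (20), and $\Pr(H\ge j)\le\{h^2/(p-1)\}^j$. So the left side of (20) is at most
$$2\kappa\sum_{j\ge1}\Big(\frac{e\psi h^2}{p-1}\Big)^j.$$
Assumption B gives $\kappa h^2\le n^2$ for large $n$. If $\chi=1/3$, then $\psi\le p^{2/9}$ and $n^2\le p^{2/3}$. If $\chi=1$, then $\psi\le p^{1-\epsilon+o(1)}$ and $n^2=p^{o(1)}$. In both cases the bound tends to zero, which proves (19).

**Conclusion.** Let $B=\|b\|_2$. If $\mathbb E_{\mathbb Q}\|\bar\beta_{-1}\|_2^2>B^2$, the risk at $\mathbb Q$ exceeds $B^2$. Otherwise, (19) with $f=\bar\beta_{-1}$ gives
$$\mathbb E_{\mathbb P}\|\bar\beta-\beta^*\|_2^2\ge\mathbb E_{\mathbb P}\,\mathbf 1_{\mathcal G_S}\big(B^2-2B\,u^\top\bar\beta_{-1}\big)=(1-o(1))B^2.$$
Under the fourth moment condition, (19) with $f=\bar\beta_{-1}^{\otimes2}$ shows that $u^\top\bar\beta_{-1}/B\to0$ in $\mathbb P$-probability. Also $\|\bar\beta-\beta^*\|_2\ge B-u^\top\bar\beta_{-1}$. Since $B^2=(1+o(1))\chi^2(1-\epsilon)^9R\eta^{2-q}$, both claims follow as $\epsilon\downarrow0$. ∎

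## 6 Conclusion and Discussion

PREDA removes the excess dependence on the condition number from the guarantees for pivotal discriminant analysis, and it attains the exact minimax constants over $\ell_q$ balls. Two questions remain open. We do not know the best polynomial-time error for $s_\eta^2\lesssim n\lesssim\kappa s^2\log p$. When $p$ is polynomial in $n$, Theorems 2 and 4 match only up to a constant.

Several of our ingredients come from the regression literature.

* **Exact constants.** The constants for the Gaussian sequence model, and the sparse priors behind Theorem 3, are due to Donoho and Johnstone (1994). Su and Candès (2016) obtain the exact constant for isotropic Gaussian designs. Bellec (2018) gives Lasso bounds with sharp constants, related to Theorem 2.
* **Debiasing.** Steps 2 and 3 adapt the approximate inverse of Javanmard and Montanari (2014) and the thresholded debiased estimator of Zhang and Zhang (2014). The closest precedent for Theorem 1 is Javanmard and Montanari (2018), who derive sharp minimax bounds for such an estimator in regression under further conditions on the inverse covariance. Lemma 7 makes the classical link between discriminant analysis and regression exact enough to use these ideas for every $\Delta$.
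* **Scale estimation.** Step 1 is related to the scaled Lasso (Sun and Zhang, 2012). Step 4 combines the functional of Fan et al. (2019) with the use of an optimal value as an estimator (Yu and Bien, 2019).
* **Computational gaps.** Exhaustive search is known to avoid the restricted eigenvalue loss of the Lasso, and Zhang et al. (2014) show that this gap is computational for worst-case fixed designs. Negative spikes were used as hard Gaussian designs by Kelner et al. (2024) and Buhai et al. (2024). The trade-off between time and sample size parallels that for sparse PCA (Ding et al., 2024), and low-degree estimation was developed by Schramm and Wein (2022). Theorem 4 adds the exact size of the loss in estimation error.

## Appendix A. Proofs of the Lemmas

### A.1 Proof of Lemma 5

Write $\hat\Sigma=Z^\top Z/\nu$, where $Z$ has $\nu$ independent $N(0,\Sigma)$ rows and is independent of $\hat\mu_d$.

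**(a) and (b).** The first claim holds because $\nu\Delta_*^2/\Delta^2\sim\chi_\nu^2$. Regressing $Z$ on $Z\beta^*$ shows that, given $\Delta_*$, the vector $\xi$ is Gaussian with mean $(1-\Delta_*^2/\Delta^2)\mu_d$ and covariance
$$\frac2n\Sigma+\frac{\Delta_*^2}\nu\Big(\Sigma-\frac{\mu_d\mu_d^\top}{\Delta^2}\Big)\preceq\frac{\omega_*^2}\nu\Sigma.$$
Since $\|\mu_d\|_\infty\le\sigma_{\max}\Delta$, each coordinate of the mean is $O(\sigma_{\max}\Delta\sqrt{x/n})$. Gaussian concentration now bounds $|\xi^\top\beta^*|$ and $\|\xi_S\|_2$. By a union bound, all centered coordinates are at most $(1+\epsilon/8)\sigma_{\max}\omega_*\sqrt{2\log p/\nu}$ in absolute value, with probability at least $1-2p^{-\epsilon/4}$. This gives the bound on $\|\xi\|_\infty$.

**(c).** A product of two jointly Gaussian standard variables with correlation $\varrho$ has the law of $\frac{1+\varrho}2g_1^2-\frac{1-\varrho}2g_2^2$, for independent standard Gaussians $g_1,g_2$. The Gaussian chaos inequality (Boucheron et al., 2013, Example 2.12) therefore gives, for fixed vectors $a,b$,
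$$\mathbb P\Big(|a^\top(\hat\Sigma-\Sigma)b|>\|a\|_\Sigma\|b\|_\Sigma\big(2\sqrt{y/\nu}+2y/\nu\big)\Big)\le2e^{-y}.$$
For each support of size $k$, take a $1/4$-net of the unit sphere with at most $9^k$ points. For large $p$ there are at most $p^{3k}$ pairs $(u,v)$ of net points, and $\|A\|_{[k]}\le2\max|u^\top Av|$ for every matrix $A$.

Take $y=4k\log p$. The choice $(a,b)=(\Omega u,v)$ gives $\|\Omega\hat\Sigma-I\|_{[k]}\le(4\sqrt2+o(1))\sigma_k\sqrt{Mk}\,\lambda$, and $4\sqrt2<6$. The choices $(u,v)$, $(e_j,e_j)$ and $(\Omega e_j,\Omega e_j)$ give the other claims. The total failure probability is $O(1/p)$.

**(d).** We use the following theorem of Gordon (1988). If $G$ is a standard Gaussian $\nu\times p$ matrix, $g\sim N(0,I_p)$, and $K$ is a closed subset of the unit sphere, then with probability at least $1-e^{-x}$,
$$\min_{v\in K}\|Gv\|_2\ge\sqrt{\nu-1}-\mathbb E\sup_{v\in K}g^\top v-\sqrt{2x}.$$
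Take $K=\{\Sigma^{1/2}h:\|h\|_\Sigma=1,\ \|h\|_1\le\sqrt{M\bar s}\}$. The expected supremum is at most $\sqrt{2\kappa\bar s\log(2p)}=o(\sqrt n)$. Since $\|h\|_2^2\le M\|h\|_\Sigma^2$, the claim follows. ∎

### A.2 Proof of Lemma 6

By (a)–(c), the pair $(\beta^*,\omega_*)$ is feasible in (3). So $\hat\omega\le\omega_*=(1+o(1))\omega$.

Let $(\beta_0,\hat\omega)$ solve (3). Then $\|\hat\Sigma(\beta^*-\beta_0)\|_\infty=O(\sigma_{\max}\omega\lambda)$. By convexity,
$$\omega_*^2-\hat\omega^2\le\|\beta^*\|_{\hat\Sigma}^2-\|\beta_0\|_{\hat\Sigma}^2\le2\beta^{*\top}\hat\Sigma(\beta^*-\beta_0)=O(\sigma_{\max}\omega\lambda\|\beta^*\|_1).$$
By (10) with $y=\eta$,
$$\sigma_{\max}\lambda\|\beta^*\|_1\le\omega\big(\sqrt{\kappa s_\eta}\,\lambda+\kappa s_\eta\lambda^2\big)=o(\omega).$$
Hence $\hat\omega=(1+o(1))\omega$, and the formula for $\hat\gamma$ follows. The last claim follows from (b) and $(1+\epsilon)(1-\epsilon/4)\ge1+\epsilon/2$. ∎

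### A.3 Proof of Lemma 7

Form a $(\nu+1)\times p$ matrix by stacking $\sqrt{n/2}\,\hat\mu_d^\top$ on the matrix $Z$ of Section A.1. Multiply this matrix and the vector $\sqrt{n/2}\,e_1$ on the left by an independent Haar orthogonal matrix, and call the results $X$ and $Y$. Then
$$X^\top X=\nu\hat\Gamma,\qquad X^\top Y=\tfrac n2\hat\mu_d.$$
The vector $Y$ is uniform on the sphere of radius $\sqrt{n/2}$. Given $Y$, the rows of $X$ are independent $N(Y_i\mu_d,\Sigma)$.

Since $\|Y\|_2$ is constant, Bayes' formula shows that the density of $Y$ given $X$ is proportional to $\exp(Y^\top X\beta^*)$ on the sphere. Let $P$ be the projection onto $X\beta^*$. This density depends on $Y$ only through $PY$. So, given $X$, the direction $V$ of $(I-P)Y$ is uniform on the unit sphere of a $\nu$-dimensional space.

The vector $Xw$ is a function of $X$. Put $G=\sqrt\nu\,|V^\top Xw|/\|Xw\|_2$, with $G=0$ if $Xw=0$. The spherical cap bound (Ball, 1997) gives $\mathbb P(G>y)\le2e^{-y^2/2}$.

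Now define
$$\zeta=\rho^{-1}Y-(X\beta^*-Y\hat\mu_d^\top\beta^*).$$
The two terms are orthogonal, and direct computation gives
$$X^\top\zeta=\nu\xi,\qquad\|\zeta\|_2^2=\nu(\rho^{-1}+\Delta_*^2)\le\nu\omega_*^2,\qquad\|P\zeta\|_2=\frac{\nu|\xi^\top\beta^*|}{\|X\beta^*\|_2}\le\frac{\sqrt\nu\,|\xi^\top\beta^*|}{\Delta_*}.$$
The vector $(I-P)\zeta$ is a multiple of $V$. Therefore
$$\nu|w^\top\xi|=|\zeta^\top Xw|\le\|Xw\|_2\big(\omega_*G+\|P\zeta\|_2\big).$$
Since $\|Xw\|_2=\sqrt\nu\,\|w\|_{\hat\Gamma}$, the lemma follows. ∎
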